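\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage[lined,linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\C}{\mathcal{K}}
\newcommand{\Has}{\mathcal{H}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Own}{\mathrm{own}}
\newcommand{\out}{\mathrm{out}}

\begin{document}

\title{Minimum Sum-rate Strategies for Cooperative Data Exchange with Almost-linear Randomized Signalling on an OR Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study cooperative data exchange without packet-splitting when each of $K$ clients knows only which of the $L$ packets it holds itself. Announcing all has-sets, so that an algorithm such as iterative merging can be run, takes $KL$ bits. We show that almost-linear signalling is enough if the clients share random bits and hear, in each slot, the OR of the bits they send. We give an iterative clustering (IC) algorithm that, with high probability, returns the exact minimum sum-rate $\alpha^*\le L$ and an integer strategy attaining it. It runs in polynomial time and uses $(K+\alpha^*)n^{o(1)}$ slots, where $n=K+L$. For $K\ge3$, every bounded-error algorithm needs $\Omega(L)$ slots in the worst case, so this is optimal up to the factor $n^{o(1)}$ when $3\le K\le L$. The small probability of error cannot be removed: for $K\ge3$, an algorithm that never errs needs $\Omega(L\min\{K,L\})$ slots.
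\end{abstract}

\section{Introduction}

A file broadcast over a lossy wireless channel leaves each receiver with a different part of it. Receivers that are near one another can repair the losses by broadcasting coded packets among themselves. This is cooperative data exchange (CDE) \cite{Roua}. When packets cannot be split (NPS-CDE), the basic task is to choose an integer number of transmissions for each client so that everyone recovers the file and the total, the \textit{sum-rate}, is as small as possible.

Ding, Kennedy and Sadeghi \cite{IM} proposed the iterative merging (IM) algorithm for this task. Their main theorem states that it returns the minimum sum-rate and a strategy attaining it, and they point out that it suits decentralized use. It enumerates sets of coalitions, and its complexity was assessed by experiment. Polynomial-time algorithms appear in \cite{Sprint,Court,Milo,LiGastpar,MDA}. The algorithm in \cite{PAR} needs only $K$ parametric submodular minimizations, which can be spread over the clients. If every packet is held by two clients, the minimum sum-rate is determined by the strength of a graph, which can now be found centrally in almost-linear time \cite{CS}, building on \cite{FLSW}.

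These algorithms work on the has-sets, but after a lossy broadcast no client knows the has-set of another. Announcing them takes $KL$ bits, which is quadratic in $n=K+L$. Bipartite matching can be solved with nearly linear communication \cite{BBEMN}, but one matching per client is quadratic again. We know of no earlier subquadratic bound for the exact problem. The closest result we know is for vertex connectivity of undirected graphs, whose randomized two-party communication complexity is $n^{3/2}$ up to logarithmic factors \cite{BJMY}.

In this paper, we obtain the output promised by the main theorem of \cite{IM} with $n^{1+o(1)}$ one-bit slots of signalling, for arbitrary has-sets. We assume an OR channel and shared randomness, and we allow a polynomially small probability of error. We first prove that $\Omega(n)$ slots are necessary in the worst case. We also prove that $\Omega(n^2)$ slots are necessary without error, which covers every deterministic exact algorithm, however it is distributed. We then present the iterative clustering (IC) algorithm and prove its guarantee, Theorem~\ref{theo:main}. The gain is in signalling. We claim only a polynomial bound on the running time.

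Several tools are borrowed. We solve matching problems by the cutting-plane method of \cite{BBEMN}, after an auction as in \cite{DNO}. Making flows local by weak sinks, and halving the set of sources, are ideas from approximation algorithms for directed cuts \cite{Quanrud,Mosenzon}. Sketching and clustering neighborhoods is used in \cite{LNPSY,BJMY}, and our last sampling step is a form of Karger's matroid sampling \cite{Karger}. Multiplicative reweighting and sampling by exponential clocks are standard. The new parts are the clustering in Proposition~\ref{prop:cluster} and its use to reach an exact integer optimum.

\section{System Model and Problem Statement}

There are $L$ independent packets and a client set $\C=\{1,\dots,K\}$ with $K\ge2$. Client $j$ holds the \textit{has-set} $\Has_j$, and every packet is held by some client. A strategy $r\in\mathbb{N}_0^K$ lets client $j$ broadcast $r_j$ linear combinations of its packets, over a sufficiently large field. It achieves \textit{universal recovery} if the combinations can be chosen so that all clients decode all packets. The least sum-rate of such a strategy is $\alpha^*$. Clearly $\alpha^*\le L$.

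Client $j$ initially knows $j$, $K$, $L$, $\Has_j$ and a random string common to all clients. In a \textit{slot}, each client sends one bit and everyone hears the OR of these bits. This is the single-hop beeping model \cite{CK}, in which a client either sends a tone or stays silent. If several clients have an $O(\log n)$-bit message, the largest message can be announced bit by bit in $O(\log n)$ slots. Anything determined by the slots and the common string is \textit{public}.

The problem is to make $\alpha^*$ and a minimum sum-rate strategy public in few slots. As in \cite{IM}, the output is the rate vector. The later transmission of coded packets and their coefficients is not counted.

We write $\tO$ to hide powers of $\log n$. ``With high probability'' (w.h.p.) means with probability at least $1-n^{-c}$, for any constant $c$ fixed in advance. We only ever combine polynomially many such events.

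\section{Minimum Sum-rate Strategy}
\label{sec:pre}

For $X\subseteq\C$, write $\Has_X=\bigcup_{j\in X}\Has_j$ and $r(X)=\sum_{j\in X}r_j$. Fix an integer estimate $\alpha\in[0,L]$ and put $k=L-\alpha$. By the cut-set conditions \cite{Court}, a strategy with $r(\C)=\alpha$ achieves universal recovery if and only if
\begin{equation}\label{eq:slack}
s(X):=|\Has_X|-k-r(X)\ge0,\quad\forall\,\emptyset\ne X\subseteq\C.
\end{equation}
Call $r\in\mathbb{N}_0^K$ \textit{feasible} if it satisfies \eqref{eq:slack}, whatever its sum. If some $|\Has_j|<k$, then $\alpha<\alpha^*$, and one slot detects this. From now on we assume $|\Has_j|\ge k$ for all $j$, so that $r=0$ is feasible.

For a feasible $r$, the possible increments form the set
\[
P=\{y\in\mathbb{R}_{\ge0}^K: y(X)\le s(X),\ \forall X\ne\emptyset\}.
\]
The function $s$ is nonnegative, integral and submodular on intersecting pairs. Hence $P$ is an integral polymatroid, and its rank $\varrho(T)$ is the minimum of $\sum_i s(X_i)$ over disjoint nonempty sets $X_i$ that cover $T$ \cite[Chs.~48--49]{Schrijver}. We call $\Gamma=\varrho(\C)$ the \textit{gap}. Adding an integer $y\in P$ to $r$ lowers the gap by $y(\C)$. Once $\Gamma=0$, we have $r(\C)=\alpha$ if and only if $\alpha\ge\alpha^*$.

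\begin{proposition}\label{prop:dense}
For $y\ge0$, let $D(y)$ be the largest minimizer of $\varrho(T)-y(T)$. Let $y'$ be a maximal vector of $P$ with $y'\le y$, and call a nonempty $X$ tight if $y'(X)=s(X)$.
\begin{enumerate}
\item[(a)] $D(y)$ is the disjoint union of the maximal tight sets.
\item[(b)] If $y(D(y))=0$, then $y\in P$.
\item[(c)] If $y_1\le y_2$, then $D(y_1)\subseteq D(y_2)$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
Intersecting tight sets have a tight union, so the maximal ones are disjoint. We have $\varrho(T)-y(T)\ge y'(\C)-y(\C)$, with equality exactly when $\varrho(T)=y'(T)$ and $y'=y$ outside $T$. By maximality of $y'$, the union of the tight sets attains equality. If $\varrho(T)=y'(T)$, an optimal cover of $T$ consists of tight sets. This proves (a) and (b). For (c), put $D_i=D(y_i)$. Then
\begin{align*}
\varrho(D_1\cup D_2)-\varrho(D_2)&\le\varrho(D_1)-\varrho(D_1\cap D_2)\\
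&\le y_1(D_1\setminus D_2)\le y_2(D_1\setminus D_2),
\end{align*}
so $D_1\cup D_2$ is a minimizer for $y_2$.
\end{IEEEproof}

\section{Lower Bounds on Signalling}

\begin{theorem}\label{theo:lower}
Let $K\ge3$. An algorithm that finds $\alpha^*$ with error probability at most $1/3$ needs $\Omega(L)$ slots on some system. An algorithm that never errs needs $\Omega(L\min\{K,L\})$ slots in expectation on some system.
\end{theorem}
\begin{IEEEproof}
Two parties that divide the clients between them can simulate a slot with two bits. Duplicating a client does not change $\alpha^*$, so we may use fewer than $K$ clients.

For the first bound, let $m=\lfloor L/3\rfloor$. Clients $1$ and $2$ miss subsets $W_1$ and $W_2$ of the first $m$ packets. Client $3$ misses exactly the next $2m$ packets. The value $\alpha^*$ is the maximum of $\lceil\sum_{X\in\mathcal W}(L-|\Has_X|)/(|\mathcal W|-1)\rceil$ over partitions $\mathcal W$ with at least two parts \cite{MDA}. Here it equals $2m+|W_1\cap W_2|$. It thus decides set disjointness, which needs $\Omega(m)$ bits \cite{KS}.

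For the second bound, let $m=\lfloor\min\{K-1,L\}/2\rfloor$. Take packets $p_1,\dots,p_m$, a pool $Z$ of $L-m$ further packets, and $z\in Z$. Put $k=\lceil|Z|/2\rceil$. One client holds $Z\setminus\{z\}$. For $i\le m$, clients $u_i$ and $v_i$ hold $S_i\cup\{p_i\}$ and $S_i'\cup\{p_i\}$, where $S_i$ and $S_i'$ are $k$-subsets of $Z$ containing $z$.

If $S_i=S_i'$ for all $i$, apply \eqref{eq:slack} to the first client and to each pair. This gives $r(\C)\le|Z|-1-k+m<L-k$. If $S_i\ne S_i'$ for some $i$, give rate $|Z|-1-k$ to the first client, rate $1$ to $v_i$ and to every $u_j$, and rate $0$ to the rest. This satisfies \eqref{eq:slack} and has sum $L-k$. So $\alpha^*$ decides whether $(S_i)_i=(S_i')_i$.

Give the clients $u_i$ to one party and the rest to the other. For each value of the random string, the $2^{\Omega(mL)}$ inputs with equality have different transcripts, since otherwise mixing two of them would cause an error. Their average length is therefore $\Omega(mL)$.
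\end{IEEEproof}

\section{Iterative Clustering Method}

The method starts from $r=0$ and repeatedly fills an $n^{-o(1)}$ fraction of the gap. To decide which increments are safe, it replaces the constant $k$ in \eqref{eq:slack} by actual packets.

A \textit{region} $(U,\Phi)$ is a public client set $U$ together with a set $\Phi$ of at most $k$ packets, known to one named client. Put
\[
s_\Phi(X)=|\Has_X\setminus\Phi|-r(X).
\]
For nonempty $X$ we have $s_\Phi(X)\ge s(X)$, with equality when $\Phi$ is a $k$-subset of $\Has_X$. The function $s_\Phi$ is submodular and vanishes on $\emptyset$, and minimizing $s_\Phi-y$ is a single matching problem. To \textit{clear} a public vector $y\ge0$ in $(U,\Phi)$, find the smallest minimizer $S\subseteq U$ of $s_\Phi-y$ and set $y$ to zero on $S$.

\begin{proposition}\label{prop:clear}
Let $r$ be feasible. Clearing takes $\tO(|U|+r(U)+y(U))$ slots. If $S\ne\emptyset$, then $y(S)\ge s(S)$ beforehand. Afterwards, $y(Z)\le s_\Phi(Z)$ for all $Z\subseteq U$.
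\end{proposition}
\begin{IEEEproof}
The cost is given by Lemma~\ref{lem:min} in Appendix~\ref{app:tools}. Comparing $S$ with $\emptyset$ gives $y(S)\ge s_\Phi(S)\ge s(S)$. Comparing it with $S\cup Z$ gives
\[
y(Z\setminus S)\le s_\Phi(S\cup Z)-s_\Phi(S)\le s_\Phi(Z)-s_\Phi(Z\cap S),
\]
and $s_\Phi\ge0$.
\end{IEEEproof}

Let $b\ge r$ be an integer vector, not necessarily feasible, and put $g(X)=|\Has_X|-b(X)$. An \textit{assignment} in $(U,\Phi)$ gives each $v\in U$ between $r_v$ and $b_v$ packets of $\Has_v\setminus\Phi$, uses no packet twice, and has the largest possible total. One exists by Hall's theorem, as $s_\Phi\ge0$. Since it can be reached by augmentation, the lower bounds $r_v$ do not reduce the total. The \textit{shortfall} $d_v$ is $b_v$ minus the number of packets given to $v$.

The next result is the core of the method. It is proved in Appendices~\ref{app:walk}--\ref{app:cluster}.

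\begin{proposition}\label{prop:cluster}
There are a power of two $\Lambda=2^{O(\sqrt{\log n\log\log n})}$, with $\Lambda\ge4\log n$, and a procedure Cluster$(b)$ with the following properties. Let $r$ be feasible, $b\ge r$ and $b(\C)\le2\alpha$. In $\Lambda(K+\alpha)$ slots, the procedure produces
\begin{itemize}
\item \textit{main regions}, each with a public assignment, such that every client is in at most $\Lambda$ of them;
\item \textit{local regions}, with $\sum(|U|+b(U))\le\Lambda(K+\alpha)$.
\end{itemize}
For each nonempty $X$ fixed in advance, the following hold w.h.p.
\begin{enumerate}
\item[(a)] If $b=r$, some main region has $X\subseteq U$ and $s_\Phi(X)\le\Lambda s(X)$.
\item[(b)] Suppose that $g(Z)\ge g(X)$ for all nonempty $Z\subseteq X$, and that $\tau=k-g(X)\ge1$. Then some main region has $d(X\cap U)\ge\tau/\Lambda$, or some main or local region contains a set $Z\subseteq X$ with $b(Z)-|\Has_Z\setminus\Phi|\ge\tau/2$.
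\end{enumerate}
\end{proposition}

Part (a) lets us find a large fractional increment. Sampling from it gives an integer increment $I$ that is nearly feasible, and part (b) lets us remove its excess.

\subsection{Iterative Clustering Algorithm}

Let $1/\epsilon$ be a power of two that is $\Theta(\log n)$, with a large enough constant. Put
\[
N=\lceil(\Lambda/\epsilon)\ln n\rceil,\qquad \Lambda'=\Lambda N+4/\epsilon.
\]
Let $p_0$ be the largest power of two not exceeding $1/(4\Lambda K)$. Algorithm~\ref{algo:fill} treats one estimate $\alpha$. The IC algorithm runs it for $\alpha=0,1,2,4,\dots$, capped at $L$, until it returns $r(\C)=\alpha$. It then finds the least such $\alpha$ by bisection.

\begin{algorithm}[t]
\small
$r=0$\;
$(p,A)=\text{FindRates}(r)$; if $A=\emptyset$, return $r$\;
draw $m=\lceil p|A|/(2\Lambda')\rceil$ clients from $A$ uniformly and independently, and let $I_v$ count the draws of $v$\;
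$r=r+\text{Prune}(r,I)$ and go to step 2\;
\caption{Fill$(\alpha)$}\label{algo:fill}
\end{algorithm}

\begin{algorithm}[t]
\small
$A=\C$\;
\For{$p=p_0,2p_0,\dots$, up to the first value above $\alpha$}{
 \For{$\lceil\log_2K\rceil+1$ iterations}{
  call Cluster$(r)$\;
  in each main region in turn, clear $2\Lambda p\one_A$ and delete the cleared clients from $A$\;}
 $A_p=A$\;}
return the pair $(p,A_p)$ with the largest $p|A_p|$\;
\caption{FindRates$(r)$}
\end{algorithm}

\begin{algorithm}[t]
\small
\For{$N$ iterations}{
 call Cluster$(r+I)$\;
 lower each $I_v$ by the largest shortfall of $v$ in a main region\;
 in each main or local region in turn, clear $(1-\epsilon/4)I$, setting $I$ to zero on the cleared set\;}
delete $\lfloor I(\C)/2\rfloor$ uniformly random units of $I$, and return $I$\;
\caption{Prune$(r,I)$}
\end{algorithm}

\begin{theorem}\label{theo:main}
For every NPS-CDE system, with an OR channel and shared randomness, the IC algorithm returns $\alpha^*$ and a minimum sum-rate strategy w.h.p. Every client runs in polynomial time, and the number of slots is
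\[
(K+\alpha^*)\,2^{O(\sqrt{\log n\log\log n})}.
\]
\end{theorem}
\begin{IEEEproof}
Consider one round of Fill that starts with a feasible $r$.

\textit{1) FindRates gives $p\one_{A_p}\in P$ for every $p$.} Before a call to Cluster, apply Proposition~\ref{prop:dense} to $y=p\one_A$. Each maximal tight set $X$ has $s(X)\le p|X\cap A|$. Let $A'$ be the set left after the iteration. By Propositions~\ref{prop:cluster}(a) and \ref{prop:clear},
\[
2\Lambda p|X\cap A'|\le\Lambda s(X)\le\Lambda p|X\cap A|.
\]
By Proposition~\ref{prop:dense}(a) and (c), $|A\cap D(p\one_A)|$ is at least halved. It therefore reaches zero, and Proposition~\ref{prop:dense}(b) applies. In particular $p|A_p|\le\Gamma\le\alpha$. So the last $A_p$ is empty, and all are empty if $\Gamma=0$.

\textit{2) The fractional increment is large.} Take $y^*\in P$ with $y^*(\C)=\Gamma$. A set $S$ cleared at level $p$ has $y^*(S\cap A)\le s(S)\le2\Lambda p|S\cap A|$. Each client is deleted exactly once, so
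\[
\Gamma\le2\Lambda p_0K+4\Lambda\sum_p p|A_p|.
\]
The first term is at most $1/2$. If $\Gamma\ge1$, the returned pair thus has $p|A|=\Omega(\Gamma/(\Lambda\log n))$.

\textit{3) The sample has little excess.} Let $\nu(I)=I(\C)-I^*(\C)$, where $I^*\le I$ is a maximal integer vector of $P$. This is the nullity of the matroid that $P$ induces on the units of $I$. Build $I^*$ greedily as the draws arrive. Draw $i$ is rejected only if it lies in the union $D$ of the sets that are tight for the current $I^*$. Since $p\one_A\in P$, we have $p|A\cap D|\le I^*(D)\le i-1$. The initial nullity $\nu_0$ therefore satisfies
\[
\mathbb{E}[\nu_0]\le\frac{m(m-1)}{2p|A|}\le\frac{m}{4\Lambda'}.
\]
With probability at least $1/2$, we have $\Lambda'\nu_0\le m/2$.

\textit{4) The loop of Prune ends with $(1-\epsilon)I\in P$.} Before an iteration, apply Proposition~\ref{prop:dense} to $y=(1-\epsilon)I$. Let $X$ be a maximal tight set with $I(X)>0$. For $b=r+I$ and nonempty $Z\subseteq X$,
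\[
g(Z)\ge k-(I-y')(Z)\ge k-(I-y')(X)=g(X).
\]
So Proposition~\ref{prop:cluster}(b) applies, with the integer $\tau=(I-y')(X)\ge\epsilon I(X)$. Let $I'$ be the vector after the iteration. In the first case of (b), $I(X)-I'(X)\ge\tau/\Lambda$. In the second case, Proposition~\ref{prop:clear} gives
\[
(1-\epsilon/4)I'(Z)\le s_\Phi(Z)\le I(Z)-\tau/2,
\]
so $I(Z)-I'(Z)\ge\tau/4$. Hence $I(D(y))$ shrinks by a factor of at most $1-\epsilon/\Lambda$ in each iteration. It starts below $n$ and is zero after $N$ iterations. Proposition~\ref{prop:dense}(b) then applies.

\textit{5) The loop deletes at most $\Lambda'\nu_0$ units.} The feasible vector $r+I^*$ can be fully assigned in any region, so $d(U)\le(I-I^*)(U)$. Step 3 of Prune thus deletes at most $\Lambda\nu(I)\le\Lambda\nu_0$ units per iteration. A set $S$ cleared in step 4 has $s(S)\le(1-\epsilon/4)I(S)$, so its units have nullity at least $\epsilon I(S)/4$. By subadditivity of rank, deleting them lowers $\nu$ by at least this amount. Step 4 therefore deletes at most $4\nu_0/\epsilon$ units over all iterations.

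\textit{6) The output of Prune lies in $P$.} Let $m'$ units remain after the loop. By 4), any set of $j$ of them has nullity at most $\epsilon j$. If $m'\le1$ we are done. Otherwise, delete the random units one at a time. When the nullity is $\nu$, the union of the circuits has nullity $\nu$, so it has at least $\nu/\epsilon$ units. Deleting any of these lowers $\nu$ by one. Each deletion thus lowers $\nu$ by at least $\nu/(\epsilon m')$ in expectation. There are at least $m'/3$ deletions, so the final nullity has expectation at most $ne^{-1/(3\epsilon)}$. It is zero w.h.p.

Hence $r$ stays feasible w.h.p. By 2), 3) and 5), with constant probability a round lowers $\Gamma$ by at least $m/4\ge\Gamma/\Lambda^{O(1)}$. So Fill stops with $\Gamma=0$ after $\Lambda^{O(1)}$ rounds w.h.p. By Section~\ref{sec:pre}, it returns $r(\C)=\alpha$ exactly when $\alpha\ge\alpha^*$, and then $r$ achieves universal recovery. The slots are counted in the next section.
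\end{IEEEproof}

\section{Complexity}

A round of Fill makes $\Lambda^{O(1)}$ calls to Cluster. In FindRates, part 1) of the proof, applied to the previous level, shows that the cleared vector has sum at most $4\Lambda\alpha+1$. It is cleared only in main regions, and each client is in at most $\Lambda$ of them. In Prune, clearing a region takes $\tO(|U|+b(U))$ slots. So Fill$(\alpha)$ takes $(K+\alpha)\Lambda^{O(1)}$ slots w.h.p.

The IC algorithm makes $O(\log n)$ such calls, all with $\alpha\le2\alpha^*$. This gives the bound in Theorem~\ref{theo:main}, which holds with the same high probability as correctness. Aborting any call that exceeds its budget makes the bound $n^{1+o(1)}$ hold on every run. Between slots, the clients solve flow problems, decode syndromes, compute graph covers and sample from polytopes, all of polynomial size. This completes the proof of Theorem~\ref{theo:main}.

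For $K=L$, Theorems~\ref{theo:lower} and \ref{theo:main} give a worst-case cost of $n^{1+o(1)}$ slots with a small error probability, against $\Theta(n^2)$ slots without error.

\section{Conclusion}

We showed that clients with private has-sets, an OR channel and shared randomness can find an exact minimum sum-rate strategy w.h.p.\ in $(K+\alpha^*)n^{o(1)}$ slots. For $3\le K\le L$, this is optimal up to the factor $n^{o(1)}$, while no error-free algorithm is asymptotically better than announcing all has-sets. We leave open whether the factor can be made polylogarithmic, and whether the bound holds when only one designated client may speak in each slot.

\appendices

\section{Matchings and Local Flows}
\label{app:tools}

In every use of the lemmas below, the capacities and demands are at most $n^{O(1)}$ in absolute value and are multiples of $1/\Delta_0$ for a common $\Delta_0=n^{O(1)}$.

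Let each $v\in U$ privately hold a packet list $N_v$, and write $N_Y=\bigcup_{v\in Y}N_v$. For public capacities $w_e\ge1$ and demands $a_v$, put
\[
F(Y)=w(N_Y)-a(Y),\quad \|Y\|=\sum_{v\in Y}\max\{0,\lceil a_v\rceil\}.
\]
Let $F'\le F$ be the same function computed from the pairs $(v,e)$, with $e\in N_v$, that have been announced.

\begin{lemma}\label{lem:min}
In $\tO(1+\|U\|)$ slots, the clients can w.h.p.\ find the smallest minimizer of $F$ and announce pairs such that $\min F'=\min F$. This also holds for $w=\one$ and $N_v=\Has_v\setminus\Phi$, where $|\Phi|\le k$ and only one client knows $\Phi$.
\end{lemma}
\begin{IEEEproof}
Ignore the clients with $a_v\le0$, and put $m=\|U\|$.

\textit{Reducing the number of packets.} Take $h=O(\log n)$ with $2^{h-1}>m$. Client $v$ runs $2\lceil a_v\rceil$ bidders, and all packets start at price $0$. Let $\pi_v$ be the lowest price in $N_v$, or $h$ if $N_v=\emptyset$. While some bidder of a client with $\pi_v<h$ has no packet, it takes a cheapest packet of $N_v$, displaces its holder, and raises its price by one. A packet that has been taken always has a holder. So at most $2m$ packets are taken, in at most $2mh$ announcements.

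Let $Y$ be the smallest minimizer of $F$, or of any later $F'$. Put $W_l=\{v\in Y:\pi_v<l\}$. For $1\le l<h$, the bidders of $W_l$ hold $2\|W_l\|$ packets of price at most $l$. None of these is in the list of a client of $Y\setminus W_{l+1}$. Removing $W_{l+1}$ does not lower the value of $Y$, so $2\|W_l\|\le a(W_{l+1})\le\|W_{l+1}\|$. By the choice of $h$, $W_1=\emptyset$. We may thus keep only the clients with $\pi_v\ge1$, who identify themselves. Their lists lie within the at most $2m$ packets taken.

\textit{Cutting planes, as in \cite{BBEMN}.} For a multiple $\mu$ of $1/\Delta_0$, consider the points $(x,z)$ of the unit cube that satisfy $x_v\le z_e$ for all announced pairs and $w\cdot z-a\cdot x\le\mu+1/(2\Delta_0)$. While $\min F'\le\mu$, this polytope has volume at least $n^{-O(m)}$. To see this, move an integral solution by an $n^{-O(1)}$ fraction towards any point with $x\le1/2\le z$.

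Compute an approximate centroid of the polytope. This takes randomized polynomial time, and w.h.p.\ every halfspace containing the point has a constant fraction of the volume \cite{BV}. If some client has $e\in N_v$ with $x_v>z_e$, one such pair is announced, and the volume drops by a constant factor. Otherwise, some level set of $(x,z)$ gives a public $Y$ with $F(Y)\le\mu$.

After $O(m\log n)$ announcements, we have such a $Y$ or else $\min F'>\mu$. Bisection on $\mu$ gives a minimizer and $\min F'=\min F$. Repeating this step with every demand lowered by $1/(2K\Delta_0)$ gives the smallest minimizer.

\textit{A private set $\Phi$.} Let $m'$ be a large constant multiple of $m+\log n$. For $0\le i\le\lceil\log_2L\rceil$, sample each packet publicly with probability $2^{-i}$. For the sampled part of $\Phi$, its holder announces the syndrome in a BCH code correcting $m'$ errors, and $O(\log n)$ random parities that detect a wrong decoding. This is the usual set reconciliation method \cite{MTZ}.

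If $|\Has_v\triangle\Phi|\le m'$, client $v$ learns $N_v$ from $i=0$. Otherwise, some sample has between $m'/4$ and $m'/2$ differences in expectation. At least half of $\Has_v\triangle\Phi$ lies in $N_v$, because $|\Has_v|\ge k\ge|\Phi|$. By the Chernoff bound, $v$ decodes that sample and learns more than $m$ packets of $N_v$. It uses these as its list. With either list, it belongs to no minimizer.
\end{IEEEproof}

For unit capacities and integer demands, the deficiency form of Hall's theorem shows that the announced pairs contain a maximum assignment. Applying the lemma to $r$ and to $b$, and then augmenting, gives a public assignment of a region in $\tO(|U|+b(U))$ slots.

Next, consider a network on a client set $U$, a public packet set $E$ and a sink. Client $v$ has arcs of infinite capacity to the packets of $\Has_v\cap E$. All other arcs are public. Packet $e$ has arcs of total capacity $w_e\ge1$ to the sink and to clients that hold it, and these pairs count as announced. Clients may also have arcs to the sink.

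The capacity leaving $Y\cup(\Has_Y\cap E)$ is
\[
G(Y)=w(\Has_Y\cap E)-a(Y),
\]
where $a_v$ is the capacity entering $v$ minus that of its sink arc. The maximum flow from client $t$ has value $\kappa(t)=\min_{Y\ni t}G(Y)$.

\begin{lemma}\label{lem:local}
Suppose that $\|Y\|\le G(Y)/\eta$ for all $Y$, where $0<\eta\le1$. Let $A\subseteq U$ and $\lambda>0$. In $\tO(\|U\|+|A|(1+\lambda/\eta))$ slots, the clients w.h.p.\ obtain, for every $t\in A$, announced arcs that carry a flow of value $\min\{\lambda,\kappa(t)\}$. If $\kappa(t)<\lambda$, they also obtain a set $Y_t\ni t$ with $G(Y_t)=\kappa(t)$.

If packets later move capacity from their client arcs to their sink arcs, the answer for one $t\in A$ can be updated in $\tO(1+\lambda/\eta)$ slots.
\end{lemma}
\begin{IEEEproof}
Suppose that $S$ is the smallest minimizer of $F$ and that $\min F'=\min F$. Then $S$ minimizes $F'$ too. If $F_1$ arises from $F$ by lowering demands, submodularity gives $F_1(Y\cap S)\le F_1(Y)$ and $F_1'(Y\cap S)\le F_1'(Y)$. So for $F_1$ it is enough to apply Lemma~\ref{lem:min} inside $S$.

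Start with $F(Y)=G(Y)-\lambda|Y\cap A|$. Halve $A$ recursively, and solve each half inside the minimizer of its parent. The minimizer $S$ for a group $A'$ has $G(S)\le\lambda|A'|$, so $\|S\|\le\lambda|A'|/\eta$. Each level below the root thus costs $\tO(|A|(1+\lambda/\eta))$.

Both $G$ and its announced version are nonnegative and vanish on $\emptyset$. At the leaf $\{t\}$, equality of the minima therefore says that $\min\{\lambda,\kappa(t)\}$ is the same in the true and announced networks. If $\kappa(t)<\lambda$, the minimizer is the required $Y_t$. An update only lowers demands, so it can be solved inside the minimizer of the leaf.
\end{IEEEproof}

\section{Walks That Stay in a Coalition}
\label{app:walk}

Let $E'$ be a public packet set. Let $x(e,v)\ge0$, for $e\in E'$ and $v\in U$, be public capacities that are positive only if $e\in\Has_v$ and that satisfy $\sum_vx(e,v)\ge1$. Let $T\subseteq U$ be a set of \textit{terminals}. Put
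\begin{gather*}
\omega_v=1+b_v+\sum_ex(e,v),\\
\out(Y)=\sum_{e\in\Has_Y\cap E'}\ \sum_{v\notin Y}x(e,v).
\end{gather*}
For $X\subseteq U$ and a set $T_X$ with $X\cap T\subseteq T_X\subseteq T$, the \textit{leak} of $X$ is the capacity from $\Has_X\cap E'$ to the clients outside $X\cup T_X$. Let $J=\Theta(\log n)$ be a sufficiently large power of two.

\begin{lemma}\label{lem:walk}
Let $\vartheta\ge n^{-O(1)}$ and $\lambda=4J\vartheta$. There is a procedure that publicly leads each client to a terminal, to a \textit{stop}, or nowhere. A stop is a pair $(t,Y)$ with $t\in Y\subseteq U\setminus T$ and $\out(Y)<\lambda$. W.h.p., both the number of slots and the sum of $\omega(Y)$ over the stops are $\tO(\omega(U))$.

If $X$ has leak at most $\vartheta$, then each client of $X$ is led, with probability at least $1/2$, to $T_X$ or to a stop with $t\in X$.
\end{lemma}
\begin{IEEEproof}
Each client starts a token at itself, and tokens halt at terminals. Level $i$ uses $\eta=2^{-i}$. The last level is the first $i\ge1$ with $\eta\,\omega(U)\le\vartheta$, so there are at most $J$ levels. At each level, every nonterminal $t$ that holds tokens either stops them or chooses a distribution $q_t$ on the clients.

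At level $0$, if $\out(\{t\})<\lambda$, the stop is $(t,\{t\})$. Otherwise $t$ privately sets
\[
q_t(v)=\sum_{e\in\Has_t\cap E'}x(e,v)/\out(\{t\}),\qquad v\ne t.
\]
At a later level, treat the terminals as sinks and give every other client a sink arc of capacity $\eta\omega_v$. Then $G=\out+\eta\omega$, and Lemma~\ref{lem:local} applies to the holders. If $\kappa(t)<\lambda$, the stop is $(t,Y_t)$. Otherwise, $q_t(v)$ is the fraction of a flow of value $\lambda$ that ends at $v$. At every level, $q_t(v)\le\eta\omega_v/\lambda$ for nonterminal $v$.

Now draw fresh public exponential variables $\xi_v$ of mean one. Holder $t$ moves its tokens to the client that minimizes $\xi_v/q_t(v)$, and announces it. This client has distribution $q_t$. The minimum is exponential of mean one, so it is $O(\log n)$ w.h.p. Every new nonterminal holder therefore has $\xi_v=O(\eta\omega_v\log n/\lambda)$.

Whenever tokens pass to a further level, $\eta\,\omega(U)\ge\vartheta=\lambda/(4J)$. So w.h.p.\ there are $\tO(\eta\,\omega(U)/\lambda)$ new holders, and never more than $|U|$. By Lemma~\ref{lem:local}, the next level costs $\tO(\omega(U))$. Each of its stops has $\omega(Y)\le2\lambda/\eta$, which gives the bound on the stops.

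A token in $X$ moves outside $X\cup T_X$ with probability at most $\vartheta/\lambda$ per level, since all flow that ends there uses the leak. At the last level, it moves to a nonterminal with probability at most $\vartheta/\lambda$. The failure probability is at most $(J+1)/(4J)\le1/2$.
\end{IEEEproof}

\section{Expanding a Region}
\label{app:expand}

Let $B=2^{\lceil\sqrt{\log n\log\log n}\,\rceil}$, and let $Q=\Theta(\log^3n)$ be a sufficiently large power of two.

\begin{lemma}\label{lem:expand}
Let $(U,\Phi)$ be a region with an assignment. Let $\delta>1/4$ be a power of two, at most $n^{O(1)}$, and put $\theta=\delta/(BQ)$ and $\rho=|U|+b(U)$. In $\tO(B^{O(1)}\rho)$ slots, the clients w.h.p.\ produce the following regions inside $U$:
\begin{itemize}
\item \textit{children}, with each client in $O(\log^3n)$ of them;
\item \textit{final regions}, with each client in $\tO(B^2)$ of them;
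\item \textit{local regions}, with $\sum(|U'|+b(U'))=\tO(\rho)$.
\end{itemize}
Fix $\emptyset\ne X\subseteq U$ and $\sigma\ge0$. Suppose that $g(Z)\ge g(X)-\sigma$ for all nonempty $Z\subseteq X$, and that
\begin{gather*}
g(X)\le k+\sigma,\qquad \sigma+d(X)\le\theta,\\
|\Has_X\setminus\Phi|-b(X)\le\delta/2.
\end{gather*}
Then w.h.p.\ one of the following holds.
\begin{enumerate}
\item[(i)] A final region $(U',\Phi')$ has $X\subseteq U'$, $\Phi'\subseteq\Has_X$ and $|\Phi'|=k$.
\item[(ii)] A child $(U',\Phi')$ has $X\subseteq U'$ and $|\Has_X\setminus\Phi'|-b(X)\le\delta/(2B)$. Moreover, a local region $(Y,\Phi_0)$ contains a set $Z\subseteq X$ with $|\Has_Z\setminus\Phi_0|-b(Z)\le g(X)-k+\delta/B$.
\end{enumerate}
\end{lemma}

The rest of this appendix proves the lemma. Let $E$ be the set of assigned packets, $o(e)$ the \textit{owner} of $e$, and $\Own(Z)$ the packets owned by $Z$. Put $\partial Z=(\Has_Z\cap E)\setminus\Own(Z)$. The hypotheses give $|\partial X|\le\delta/2+d(X)\le\delta$. Since $|\partial Z|=g(Z)+d(Z)-|\Has_Z\setminus E|$, they also give
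\begin{equation}\label{eq:solid}
|\partial Z|\ge|\partial X|-\theta,\qquad\forall\,\emptyset\ne Z\subseteq X.
\end{equation}

We first mark packets that many flows use. If nearly all of $\partial X$ is marked, the clients of $X$ can all find nearly the same set of packets, which leads to (ii). Otherwise they can all find one particular client of $X$, which leads to (i). The clients do not know $X$, so they run both constructions.

\subsection{Marking packets}

Keep public weights $u_e$ on $E$, and let $c_e=\min\{1,2^{\lfloor\log_2u_e\rfloor}\}$. Use the network in which $e$ has capacity $c_e$ to the sink and $1-c_e$ to its owner. Then $G(Y)=|\partial Y|+c(\Own(Y))$.

Stage $i$ has $\eta=2^{-i}$, and the last stage is the first with $2\eta|E|\le\theta$. There are $O(\log n)$ stages. Stage $0$ only sets $u=\one$. Stage $i\ge1$ begins by replacing each $u_e$ by $u_e/8+\eta/2$. It then draws
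\[
M=\Theta(\eta|E|\log n/\theta)
\]
packets independently, with probabilities proportional to $u$. Their owners are the \textit{pivots}. A client drawn twice counts as two pivots.

The pivots are processed in turn, with the current $c$. If $\kappa(t)\ge2\delta$, pivot $t$ is discarded. Otherwise, obtain a minimum cut $Y_t$ and a maximum flow $f_t$. Among the maximum flows on the announced arcs, take one of least total arc flow. It is acyclic, and a packet passes flow to its owner only if its sink arc is full. Write $f_t(v,e)$ for the flow from $v$ to $e$, and $f_t(e)\le1$ for the flow entering $e$.

Decompose $f_t$ into paths, and \textit{charge} the value of each path to its last packet and to the preceding packet, if any. Increase each $u_e$ by $\gamma$ times its charge. Here $\gamma=\Theta(\theta/(\delta\log n))$ is a power of two with $4\delta\gamma M\le\eta|E|$. At the end of each stage, including stage $0$, the \textit{marked} set is $R=\{e:u_e\ge1\}$.

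A pivot charges less than $4\delta$ in total. By induction, $u(E)\le\eta|E|$ when the pivots are drawn, and $u(E)\le2\eta|E|$ at the end of the stage. During the stage, $c\ge\eta/2$ and $c$ only increases. So we apply Lemma~\ref{lem:local} to all pivots at the start, and update the answer for each pivot at its turn. This costs $\tO(B\rho)$ slots. Also, $f_t(e)$ is at most $2/\eta$ times the flow on the sink arc of $e$, so
\begin{equation}\label{eq:volume}
\sum_t\sum_ef_t(e)\le4M\delta/\eta=\tO(B\rho).
\end{equation}

For the analysis, fix the first stage that ends with $u(\Own(X))\le\theta$. It exists by the choice of the last stage. In this stage,
\begin{equation}\label{eq:window}
c(\Own(X))\le\theta,\qquad|R\cap\Own(X)|\le\theta.
\end{equation}
Put $\ell=|\partial X\setminus R|$ and $\ell_0=64J\theta$. The next two constructions are run after every stage, with $E'=E\setminus R$.

\subsection{Children, and the case $\ell\le\ell_0$}

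Apply Lemma~\ref{lem:walk} independently $\Theta(\log n)$ times, with $x(e,v)=\one[v=o(e)]$, no terminals, and $\vartheta=\ell_0$. Here $\lambda=4J\ell_0$. Write $\Own'(Z)=\Own(Z)\setminus R$.

For each stop $(t,Y)$, client $t$ picks a $k$-subset $\Phi_0\subseteq\Has_t$, and $(Y,\Phi_0)$ becomes a local region. Use Lemma~\ref{lem:min} to give as many packets outside $\Phi_0$ as possible to the clients of $Y$, at most $|\Own'(v)|$ to client $v$. Do this by augmenting the present ownership of $\Own'(Y)\setminus\Phi_0$, so that these packets stay in use. If $S$ is the set of packets used, the \textit{signature} of the stop is
\[
\Psi=(\Phi_0\cup S)\setminus\Own'(Y).
\]
Client $t$ knows $\Psi$, and $|\Psi|=k-(|\Own'(Y)|-|S|)\le k$.

Announce $O(\log n)$ random parities of each signature. W.h.p.\ these separate Hamming distances at most $6\lambda$ from distances above $12\lambda$ \cite{KOR}. (If $6\lambda<1$, they are equality tests.) Join the stops whose signatures are declared close.

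By \cite{AP}, a graph on $n^{O(1)}$ vertices has an efficiently computable family of clusters of diameter $O(\log n)$, such that each closed neighborhood lies in a cluster and each vertex lies in $O(\log n)$ clusters. Each cluster gives a child. Its clients are those led to a stop of the cluster, and its set $\Phi'$ is the signature of any one of these stops. Over all stages, a client is in $O(\log^3n)$ children.

Suppose that $\ell\le\ell_0$. The leak of $X$ is $\ell$, so w.h.p.\ every client of $X$ reaches some stop $(t,Y)$ with $t\in X$. Put $W=\Has_X\setminus\Own'(X)$. By \eqref{eq:window}, $|W|\le g(X)+d(X)+\theta$. We claim that every such stop has
\begin{equation}\label{eq:signature}
|\Psi\triangle W|\le3\lambda.
\end{equation}

First we bound $\Psi\setminus W$. A packet of $\Psi\cap\Own'(X)$ is held by $Y$ and owned outside $Y$, so there are fewer than $\lambda$ of them. A packet of $\Psi\setminus\Has_X$ is given to $Y\setminus X$. These clients receive at most $|\Own'(Y\setminus X)|$ packets, among them all of $\Own'(Y\setminus X)\setminus\Has_X$. They receive at most $\ell$ others. Hence $|\Psi\setminus W|\le\lambda+\ell$.

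Next we bound $|\Psi|$ from below. For $Z\subseteq Y$, the set $\Has_Z\setminus\Phi_0$ contains the disjoint sets $\Own'(Z\setminus X)\setminus\Has_X$ and $\Has_{Z\cap X}\setminus\Phi_0$. The first has at least $|\Own'(Z\setminus X)|-\ell$ packets. The second has at least $b(Z\cap X)+g(X)-\sigma-k$, which also holds for $Z\cap X=\emptyset$ because $g(X)\le k+\sigma$. By Hall's theorem,
\[
|\Own'(Y)|-|S|\le k-g(X)+\sigma+\ell.
\]
So $|\Psi|\ge g(X)-\sigma-\ell\ge|W|-2\theta-\ell$. Together, these bounds give $|\Psi\triangle W|\le2\lambda+3\ell+2\theta$, which proves \eqref{eq:signature}.

The stops with $t\in X$ thus form a clique, which lies in one cluster. The corresponding child contains $X$, and
\[
|\Has_X\setminus\Phi'|-b(X)\le|W\setminus\Phi'|=O(\lambda\log n).
\]
This is $O(\theta\log^3n)$, which is at most $\delta/(2B)$ by the choice of $Q$.

Finally, take one such stop and put $Z=X\cap Y$. Then $\Phi_0\subseteq\Has_Z$. Each packet of $\Has_Z$ lies in $\Own'(Z)$, in $W$, or in $\Has_Y\cap\Own'(X\setminus Y)$. Therefore
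\[
|\Has_Z\setminus\Phi_0|\le b(Z)+g(X)+2\theta+\lambda-k.
\]
As $2\theta+\lambda\le\delta/B$, this proves (ii).

\subsection{Final regions, and the case $\ell>\ell_0$}

In a \textit{trial}, select each retained pivot of the stage independently with probability $q=\Theta(\theta\gamma/(\delta\log n))$, with a small enough constant. Let $f$ be the sum of the selected flows. For $e\in E'$, put
\[
x(e,v)=f(v,e)+\one[v=o(e)]\max\{0,1-f(e)\}.
\]
Then $\sum_vx(e,v)\ge1$. The terminals are the clients in the selected sets $Y_t$. Each terminal is labelled by one selected pivot whose set contains it.

Apply Lemma~\ref{lem:walk} independently $\Theta(\log n)$ times, with $\vartheta=8\theta$. For each selected pivot $t$, the clients led to label $t$, if any, form a final region, whose set $\Phi'$ is a $k$-subset of $\Has_t$. Run $\Theta(q^{-1}\log n)=\tO(B^2)$ trials. By \eqref{eq:volume}, each costs $\tO(B\rho)$ slots.

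Suppose that $\ell>\ell_0$. Then the fixed stage is not stage $0$, and it began with $u(\Own(X))>\theta/8$. By the choice of $M$, w.h.p.\ every stage that begins in this way draws a pivot in $X$. Let $t^*$ be such a pivot. It is retained, since $G(X)\le\delta+\theta<2\delta$.

\textit{1) One flow nearly closes $X$.} For a retained pivot $t$ and $e\in E$, put
\[
x_t(e,v)=f_t(v,e)+\one[v=o(e)](1-f_t(e)).
\]
Each packet distributes one unit in this way. We claim that, if $Y=Y_t$ meets $X$, then
\begin{equation}\label{eq:close}
\sum_{e\in\Has_X\cap E}\ \sum_{v\notin X\cup Y}x_t(e,v)\le2\theta.
\end{equation}
Arcs leaving the minimum cut are full, and arcs entering it are empty. So the packets of $\Has_Y$ give their whole unit to $Y$. The other packets give nothing to $Y$. By conservation of flow, a client $v\notin Y$ receives $|\Own(v)|$ minus the flow on the sink arcs of $\Own(v)$. By \eqref{eq:window}, the left side of \eqref{eq:close} is therefore at most
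\begin{multline*}
|(\Has_X\setminus\Has_Y)\cap E|-|\Own(X\setminus Y)|+\theta\\
\le|\partial X|-|\partial(X\cap Y)|+\theta.
\end{multline*}
Now \eqref{eq:solid} gives \eqref{eq:close}.

\textit{2) The other pivots interfere little.} The \textit{load} of a retained pivot $t$ on $e$ is $0$ if $c_e=1$ at its turn. Otherwise, it is $1$ for $e\in\Has_{Y_t}$ and $f_t(e)$ for all other $e$.

Consider a positive load $l\le1$, so that $u_e<1$. If the sink arc of $e$ is full, its flow is $c_e\ge u_e/2$. If not, then $e\notin\Has_{Y_t}$ and its flow is $l$. In both cases, $u_e$ is multiplied by at least $1+\gamma l/2$. Since $u_e$ starts at $\eta/2$ or more, the total load on any packet during the stage is $O(\gamma^{-1}\log n)$.

Let the \textit{harm} $h_t$ be the load of $t$ on $\partial X\cup(R\cap\Own(X))$, plus its charge to $\Own(X)$. The charges to $\Own(X)$ total at most $\theta/\gamma$. Hence $\sum_th_t=O(\delta\gamma^{-1}\log n)$.

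Call a trial \textit{good} if $t^*$ is selected and the other selected pivots have total harm at most $\theta$. By Markov's inequality, a trial is good with probability at least $q/2$. So some trial is good w.h.p. Fix such a trial.

If $Y_t$ meets $X$, each $e\in\partial X\setminus\Has_{Y_t}$ contributes at least $1-f_t(e)$ to \eqref{eq:close}. Then $h_t\ge\ell-2\theta>\theta$. So every selected $t\ne t^*$ has $Y_t\cap X=\emptyset$.

For such a $t$, the flow from clients outside $X$ into $\Own(X)$ is at most $h_t$. Indeed, after each entry, a path either ends in $\Own(X)$ or leaves $X$ through some $e\in\partial X$. In the first case it is charged to $\Own(X)$. In the second case it counts in the load on $e$, unless $c_e=1$. If $c_e=1$, the path ends at $e$, and its preceding packet lies in $\Own(X)$ and is charged.

\textit{3) The leak is at most $6\theta$.} Let $T_X$ consist of the clients of $Y_{t^*}$ that lie in no other selected set. They have label $t^*$, and $X\cap T\subseteq T_X$. With sums over the selected $t\ne t^*$, we have $x(e,v)\le x_{t^*}(e,v)+\sum_tf_t(v,e)$. The leak therefore has three parts.
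\begin{itemize}
\item By \eqref{eq:close}, $x_{t^*}$ gives at most $2\theta$ to clients outside $X\cup Y_{t^*}$.
\item It gives at most $|\Has_X\cap\Has_{Y_t}\cap E'|$ to another set $Y_t$. Each packet counted here either lies in $\partial X$ and has load $1$, or lies in $\Own(X)$ and receives one unit of $f_t$ from $Y_t$. So the count is at most $2h_t$.
\item The flow $f_t$ from clients outside $X$ into $\Has_X\cap E'$ is at most $2h_t$.
\end{itemize}
The total is at most $6\theta$.

\textit{4) No stop has its client $t$ in $X$.} Let $Z\subseteq X\setminus T$ be nonempty. It contains no selected pivot, so it sends exactly the flow that it receives from $\Own(Z)$. Let $\phi$ be the flow that it receives from $R$. Pivot $t^*$ contributes at most $\theta$ to $\phi$ by \eqref{eq:window}, and the others contribute at most their harm. So $\phi\le2\theta$, and
\[
\sum_{e\in E'}\sum_{v\in Z}x(e,v)\le\phi+\sum_{e\in\Own(Z)\setminus R}\ \sum_vx(e,v).
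\]
Subtract this from the total capacity of $\Has_Z\cap E'$, and use \eqref{eq:solid} and \eqref{eq:window}:
\begin{align*}
\out(Z)&\ge|\partial Z\setminus R|-\phi\\
&\ge|\partial X|-\theta-|R\cap\Has_X|-\phi\ \ge\ \ell-4\theta.
\end{align*}
If $Y\subseteq U\setminus T$ meets $X$, the arcs from $\Has_{X\cap Y}$ to $Y\setminus X$ are part of the leak. So $\out(Y)\ge\ell-10\theta>32J\theta$, and $Y$ is not the set of a stop.

By 3), 4) and Lemma~\ref{lem:walk}, w.h.p.\ every client of $X$ is led to $T_X$ at least once. The final region of $t^*$ then satisfies (i). This proves Lemma~\ref{lem:expand}.

\section{Proof of Proposition~\ref{prop:cluster}}
\label{app:cluster}

Start from the region $(\C,\emptyset)$, with $\delta$ the least power of two that is at least $4L$. Expand it by Lemma~\ref{lem:expand}, give its children the parameter $\delta/B$, and continue while $\delta>1/4$. The main regions are the regions of this tree together with all final regions. Compute an assignment in each.

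The tree has depth $O(\log n/\log B)$. So each client is in at most
\[
B^2(\log n)^{O(\log n/\log B)}=2^{O(\sqrt{\log n\log\log n})}
\]
main regions. Summing the bounds of Lemma~\ref{lem:expand} over the tree gives the stated cost and sizes, for a suitable $\Lambda\ge2BQ$.

For a fixed $X$, we follow a branch on which $X\subseteq U$ and $|\Has_X\setminus\Phi|-b(X)\le\delta/2$. This holds at the root. Each expansion uses fresh randomness, so Lemma~\ref{lem:expand} applies at each step, conditionally on the earlier ones.

For (a), take $\sigma=s(X)$. Then $g(X)=k+\sigma$, all nonempty sets have $g\ge k$, and $d=0$. Follow the branch while $\delta>1/4$ and $\sigma\le\theta$. Outcome (i) gives a region with $s_\Phi(X)=s(X)$. If we reach $\theta<\sigma$, then $s_\Phi(X)\le\delta/2\le BQ\,s(X)$. If we reach $\delta\le1/4$, the nonnegative integer $s_\Phi(X)$ is zero.

For (b), take $\sigma=0$. As $\tau\le b(X)\le2L$, the root has $\delta>\tau/2$. Follow the branch while this inequality holds. All these regions are expanded, since $\tau\ge1$. If one of them has $d(X)>\theta$, then $d(X)>\tau/(2BQ)\ge\tau/\Lambda$. Outcome (i) gives a main region with $b(X)-|\Has_X\setminus\Phi'|=\tau$. Otherwise, we reach a region with $\delta/B\le\tau/2$ at which outcome (ii) holds. Its local region has $b(Z)-|\Has_Z\setminus\Phi_0|\ge\tau-\delta/B\ge\tau/2$. \hfill\IEEEQED

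\end{document}
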